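# THE STABILITY EXPONENT OF ROBUST CENTERS IN BANACH SPACES OF NONTRIVIAL TYPE AND APPLICATIONS TO ROBUST PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A good measure of center should move by $O(k/N)$ when $k$ of $N$ points are altered. Its bias under contamination should also depend only on the spread $\sigma$ of the data along single directions, and not on the radius $R$ of the data, which can be far larger. We determine how compatible these demands are in every Banach space of nontrivial type, and so in every uniformly convex space. Fix a contamination level $0<\varepsilon\le 1/100$, let $R$ and $\sigma$ be known, and let $p$ be the supremum of the types of the space. Among all centers with bias $O(\sigma\sqrt\varepsilon)$, the best displacement bound that is linear in $k/N$ is
$$\Big(\frac R\sigma\Big)^{\frac{2-p}{2(p-1)}+o(1)}\frac{Rk}{N}\qquad\text{as }R/\sigma\to\infty .$$
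In spaces of type 2 the loss is at most one logarithm. In $\ell_p$ with $1<p<2$ every such center loses a power, despite uniform convexity. We apply the result in the operator norm to obtain a stable form of robust PCA for bounded data. We make no claim of computational efficiency.

## 1. Background

Consider $N$ numbers in $[-R,R]$. Replacing $k$ of them by other numbers in this interval moves their mean by at most $2Rk/N$. Suppose now that the numbers have a standard deviation $\sigma$ much smaller than $R$. A fraction $\varepsilon$ of outliers can still drag the mean by about $\varepsilon R$. The trimmed mean repairs this. Its bias is $O(\sigma\sqrt\varepsilon)$, which is the best possible order [5], and it still moves by $O(Rk/N)$. So in one dimension a single center has both properties.

In higher dimensions a natural candidate is the geometric median, the point with the smallest total distance to the data. Bruce [1] obtained an $O(Rk/N)$ bound for it on non-degenerate Euclidean data. He conjectured the same bound in all uniformly convex Banach spaces, with the aim of taking medians of the matrices $X_iX_i^T$ in various matrix norms. Minsker [2] later developed the geometric median as a robust estimator in Banach spaces. However, its bias is governed by $R$ rather than $\sigma$. For a Gaussian cloud in $\mathbb R^n$ this costs a factor of order $\sqrt n$ [3]. We therefore leave the geometric median aside and study the question behind the conjecture: in which Banach spaces does *any* center have both properties?

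All Banach spaces below are real and nonzero, and $\varphi,\psi$ denote functionals of norm at most 1. We write $\bar y$ for the mean of a data set $y$.

**Definition 1.** *A data set $y\in B^N$ is **$(\sigma,R)$-regular** if $\|y_i\|\le R$ for all $i$ and*
$$\frac1N\sum_{i=1}^N\varphi(y_i-\bar y)^2\le\sigma^2\qquad\text{for all }\varphi .$$
*An **$\varepsilon$-contamination** of $y$ is obtained by altering at most $\varepsilon N$ points arbitrarily.*

**Definition 2.** *Fix $\sigma,R,\varepsilon$. A **center** is any map $M:B^N\to B$, which may depend on these three numbers. It has **bias at most $\delta$** if $\|M(x)-\bar y\|\le\delta$ whenever $x$ is an $\varepsilon$-contamination of a regular $y$. It is **$L$-stable** if*
$$\|M(x)-M(x')\|\le L\,\frac{Rk}{N}$$
*whenever $x,x'\in B^N$ differ in $k$ points.*

Either property alone is easy to obtain. The mean is 2-stable once points outside the ball of radius $R$ are replaced by 0. The mean of a regular data set that agrees with the input in as many places as possible has bias $O(\sigma\sqrt\varepsilon)$ in any norm, by the resilience argument of Steinhardt, Charikar and Valiant [4]. The difficulty is to keep such a center stable at data that are already contaminated.

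Related questions have been studied in Euclidean space. Kothari, Manurangsi and Velingker [6] stabilize robust estimators by minimizing a strongly convex function of the weights, which gives one-point displacements decaying like $N^{-1/2}$. Brown, Hopkins and Smith [7] obtain displacements of order $1/N$, but do not aim at dimension-free bias. Iverson, Kamath, Mouzakis and Smith [8] determine, up to logarithms, the best displacement at an uncontaminated Gaussian sample. These results do not address general norms.

The answer for general norms depends on type. Recall that $B$ has **type** $p\in[1,2]$ with constant $T\geq1$ if
$$\mathbb E\Big\|\sum_i\pm x_i\Big\|\le T\Big(\sum_i\|x_i\|^p\Big)^{1/p}$$
for all finite families, where the signs are independent and uniform. Let $p(B)$ be the supremum of the types of $B$. Every uniformly convex space has $p(B)>1$ [12]. Throughout we write
$$D=R/\sigma,\qquad 1/p+1/q=1 .$$

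Our main result is Theorem 3. It says that if $p=p(B)>1$ and $\varepsilon\le1/100$ is fixed, then the best stability constant of a center with bias $O(\sigma\sqrt\varepsilon)$ is $D^{q/2-1+o(1)}$. Section 2 constructs the center. Section 3 shows that no center does better in $\ell_p$, and Section 4 passes to general spaces.

## 2. Spaces of Type $p$

We will first build a center for $m$ points that moves by about $\sigma/\sqrt m$ when one point is altered. We then average it over all subsamples of size $m$. The first step uses strongly convex weights, as in [6]. The second is bagging, whose stabilizing effect is studied in [9]. The type of the space decides how small $m$ can be.

In this section we rescale so that $R=1$, and we assume $\sigma=1/D\le1/2$. The symbol $\lesssim$ hides absolute constants.

Our first lemma says that a small subsample is still well spread. Its proof uses Maurey's empirical method [10]. Arguments of this kind were used for covariance estimation by Vershynin [11].

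**Lemma 1.** *Let $B$ have type $p>1$ with constant $T$. Put $r=(16TD)^q$ and let $m\ge2r\log r$. Let $Y_1,\dots,Y_m$ be independent copies of a random vector $Y$ in a finite dimensional subspace of $B$. Suppose $\|Y\|\le2$ and $\mathbb P(\varphi(Y)>t)\le\sigma^2/t^2$ for all $\varphi$ and $t>0$. Then with probability at least $1-m^{-2}$,*
$$\Big\|\sum_{i\in S}Y_i\Big\|\le131\,\sigma\sqrt{m|S|}\qquad\text{for all }S\subset\{1,\dots,m\}.\tag{1}$$

*Proof.* Note that $m\ge r\log m$. For each power of two $u\in[\sigma,2]$ put $n_u=\lceil(16T/u)^q\rceil\ge64$. Since $q\ge2$,
$$n_u\log m\le2r(\sigma/u)^q\log m\le2m\sigma^2/u^2 .$$
For each list $I$ of $n_u$ indices, with repetitions allowed, let $Y_I$ be the average of the listed vectors. Let $\psi_I$ be a norming functional of $Y_I$, chosen measurably as a function of $Y_I$.

Condition on the listed vectors. The number of unlisted $i$ with $\psi_I(Y_i)>u/8$ is then binomial with mean at most $64m\sigma^2/u^2$. A binomial variable exceeds twice its mean by more than $x$ with probability at most $e^{-x}$. Take $x=2n_u\log m$, and use a union bound over the $m^{n_u}$ lists and the at most $m$ values of $u$. With probability at least $1-m^{-2}$ we have, for all $u$ and $I$,
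$$\#\{i:\psi_I(Y_i)>u/8\}\le128m\sigma^2/u^2+3n_u\log m\le134m\sigma^2/u^2.\tag{2}$$

Assume (2). Let $W$ be the maximum of $\|\sum_SY_i\|/\sqrt{|S|}$ over nonempty $S$, and fix a maximizer $S$. Write $s=|S|$, $v=s^{-1}\sum_SY_i$ and $t=\|v\|$, so that $W^2=st^2$. If $t<2\sigma$ we are done. Otherwise choose $u$ as above with $u\le t<2u$.

Draw a list $I$ of $n_u$ indices independently and uniformly from $S$. Symmetrization and type give
$$\mathbb E_I\|Y_I-v\|\le4Tn_u^{-1/q}\le t/4 .$$
So some list has $\|Y_I-v\|\le t/4$, and its functional $\psi=\psi_I$ satisfies $\sum_S\psi(Y_i)\ge st/2$.

The terms of this sum that are at most $t/8$ contribute at most $st/8$. Let $H\subset S$ index the terms larger than $8t$. Their sum lies between $8t|H|$ and $W\sqrt{|H|}$, so it is at most $W^2/(8t)=st/8$. The remaining terms contribute at least $st/4$, and hence there are at least $s/32$ of them. By (2),
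$$W^2\le4su^2\le4\cdot32\cdot134\,m\sigma^2<131^2m\sigma^2.\qquad\square$$

We now define the center of $m\ge8$ points $x_1,\dots,x_m$ in the unit ball. This step works in every normed space. Think of $z_i\in[0,1]$ as the extent to which $x_i$ is discarded. Let $P(x)$ be the set of $z\in[0,1]^m$ such that
$$\sum_{(i,j):\ \varphi(x_i-x_j)>t}(1-z_i-z_j)_+\le\frac{(400\sigma m)^2}{t^2}\qquad\text{for all }\varphi\text{ and }t>0.\tag{3}$$
This set is compact and convex, and it contains $(1,\dots,1)$. Let $z$ be the unique minimizer over $P(x)$ of $f(z)=\sum_i(z_i+z_i^2)$. Put
$$a_i=(1-4z_i)_+,\qquad\alpha=\sum_ia_i,\qquad\chi=\min\{1,(2-32f(z)/m)_+\},$$
and define
$$F(x)=\frac\chi\alpha\sum_ia_ix_i ,$$
with $F(x)=0$ if $\chi=0$. Since $m-\alpha\le4f(z)$, we have $\alpha\ge3m/4$ whenever $\chi>0$.

**Lemma 2.** *(i) If $x$ and $x'$ differ in one point, then*
$$\|F(x)-F(x')\|\lesssim\frac1m+\sigma\sqrt{\frac{\log D}{m}} .$$
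*(ii) Suppose $Y_1,\dots,Y_m$ satisfy (1), and $x_i=\mu+Y_i$ for all $i$ outside a set $Z$ with $|Z|\le m/64$. Then*
$$\|F(x)-\mu-\bar Y\|\lesssim\sigma\sqrt{|Z|/m}.$$

*Proof.* We begin with a tail bound. Suppose $\chi>0$ and let $S=\{i:a_i>0\}$, so that $|S|\ge3m/4$. Fix $\varphi$. Let $c$ be any number such that at least $3m/8$ of the values $\varphi(x_i)$ are $\le c$ and at least $3m/8$ are $\ge c$. Each of these two groups contains at least $m/8$ members of $S$. Every pair from $S$ has weight at least $1/2$ in (3). Pairing each point far from $c$ with the group on the other side gives
$$\#\{i\in S:|\varphi(x_i)-c|>t\}\lesssim m\sigma^2/t^2 .$$
We integrate this in $t$, using $|\varphi(x_i)-c|\le2$. For every $S'\subset S$ we get
$$\sum_{i\in S}(\varphi(x_i)-c)^2\lesssim m\sigma^2\log D,\qquad\sum_{i\in S'}|\varphi(x_i)-c|\lesssim\sigma\sqrt{m|S'|}.\tag{4}$$

(i) Suppose the first point is altered, and mark the quantities belonging to $x'$ with primes. Let $\tilde z$ be $z$ with its first coordinate raised to 1. All terms of (3) involving the first point then vanish, so $\tilde z\in P(x')$. Thus $f(z')\le f(\tilde z)\le f(z)+2$, and by symmetry $|f(z)-f(z')|\le2$. The optimality of $z'$ gives
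$$\|\tilde z-z'\|_2^2\le f(\tilde z)-f(z')\le4 .$$
Therefore $\|z-z'\|_2\le3$, $\|a-a'\|_2\le12$ and $|\chi-\chi'|\le64/m$.

If $\chi$ or $\chi'$ vanishes, this finishes the proof. Otherwise it remains to compare the two weighted means. Since $|\alpha-\alpha'|\le12\sqrt m$, we have $\|a/\alpha-a'/\alpha'\|_2\lesssim1/m$. Fix $\varphi$ and let $c$ be a median of the values $\varphi(x_i)$. Then (4) holds with this $c$ for both data sets. The value of $\varphi$ on the difference of the weighted means is
$$O(1/m)+\sum_{i\ge2}\Big(\frac{a_i}\alpha-\frac{a_i'}{\alpha'}\Big)(\varphi(x_i)-c).$$
Only indices with $a_i>0$ or $a'_i>0$ contribute. Cauchy–Schwarz and (4) give the claim.

(ii) By (1), at most $131^2m\sigma^2/t^2$ indices have $\varphi(Y_i)\ge t$. If $\varphi(Y_i-Y_j)>t$, then $\varphi(Y_i)>t/2$ or $-\varphi(Y_j)>t/2$. Since $8\cdot131^2\le400^2$, the indicator of $Z$ belongs to $P(x)$. Hence $f(z)\le2|Z|$, $\chi=1$ and $m-\alpha\le8|Z|$.

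Put $b_i=1-a_i$ outside $Z$ and $b_i=1$ on $Z$, so that $\sum b_i\le9|Z|$. Then
$$\alpha\,(F(x)-\mu-\bar Y)=(m-\alpha)\bar Y-\sum_ib_iY_i+\sum_{i\in Z}a_i(x_i-\mu).$$
The first term has norm $\lesssim\sigma|Z|$ by (1). For the second, (1) and Jensen's inequality give
$$\Big\|\sum_ib_iY_i\Big\|\le\int_0^1\Big\|\sum_{b_i>u}Y_i\Big\|\,du\lesssim\sigma\sqrt{m|Z|}.$$
For the third, fix $\varphi$ and let $c$ be a median of the values $\varphi(x_i)$. At least $m/4$ indices outside $Z$ lie weakly on each side of $c$, so (1) gives $|c-\varphi(\mu)|\le262\sigma$. By (4), the value of $\varphi$ on the third term is $\lesssim\sigma\sqrt{m|Z|}$. Dividing by $\alpha$ completes the proof. $\square$

With these two lemmas we can treat data sets of any size.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $B$ have type $p>1$ with constant $T$, let $D=R/\sigma\ge2$, and let $0<\varepsilon\le1/100$. For every $N$ there is a center with bias at most $C_0\sigma\sqrt\varepsilon$ that is $L$-stable with*
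$$L\le C_0\sqrt q\,(16T)^{q/2}\,D^{q/2-1}\log(16TD).$$
*The bias bound remains true if the variance condition in Definition 1 is weakened to*
$$\#\{i:\varphi(y_i-\bar y)>t\}\le N\sigma^2/t^2\qquad\text{for all }\varphi\text{ and }t>0.\tag{5}$$

*Proof.* Take $R=1$, and begin by replacing every point outside the unit ball by 0. If $\varepsilon<\sigma^2$ we use the mean, which is 2-stable and has bias at most $2\varepsilon\le2\sigma\sqrt\varepsilon$. So assume $\varepsilon\ge\sigma^2$. Let $m=\lceil2r\log r\rceil$, with $r$ as in Lemma 1, and define
$$M(x)=\mathbb E\,F(x_{I_1},\dots,x_{I_m}),$$
where $I_1,\dots,I_m$ are independent and uniform on $\{1,\dots,N\}$.

Altering $k$ data points alters $mk/N$ arguments of $F$ on average. By Lemma 2(i) and $m\ge D^2$, the center is $L$-stable with $L\lesssim\sigma\sqrt{m\log D}$. This gives the stated bound.

Now let $x$ be an $\varepsilon$-contamination of a data set $y$ in the unit ball that satisfies (5). Put $Y_j=y_{I_j}-\bar y$ and $Z=\{j:x_{I_j}\ne y_{I_j}\}$. Then $\mathbb E\bar Y=0$ and $\mathbb E|Z|\le\varepsilon m$. By Lemma 1 and Hoeffding's inequality, the hypotheses of Lemma 2(ii) fail with probability $\lesssim m^{-2}$. We always have $\|F-\bar y-\bar Y\|\le2$. Therefore
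$$\|M(x)-\bar y\|\le\mathbb E\|F-\bar y-\bar Y\|\lesssim\sigma\sqrt\varepsilon+m^{-2}\lesssim\sigma\sqrt\varepsilon.\qquad\square$$

So in a space of type 2, optimal bias costs at most a logarithm in stability.

## 3. The Spaces $\ell_p$

For $p<2$ Theorem 1 loses a power of $D$. We will show that this loss is forced. We hide a vector $\theta$ in a sparse random matrix whose rows are the data, in such a way that every center with small bias must approximately recover $\theta$. We then show that recovering any one coordinate of $\theta$ requires sensitivity to rows all over the matrix. A change spread over many coordinates is expensive in $\ell_p$.

Fix $1\le p<2$, $0<\varepsilon<1/2$ and an integer $h\ge2$. In this section implied constants may depend on $h$ and $\varepsilon$. Let $b$ be a large prime and set
$$N=d=b^h,\qquad K=b^{1/(20(h+1))},\qquad R=4b^{1/p},\qquad\sigma=4\sqrt b\,d^{-1/q}.\tag{6}$$
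We also write $\ell=2h+1$ and $\beta=b^{-1/2}$.

Take two copies of $\mathbb F_b^h$, whose elements we call rows and columns. Join the row $a$ to the column $j$ if $j-a=(t,t^2,\dots,t^h)$ for some $t\in\mathbb F_b$. This is a $b$-regular bipartite graph. Let $A$ be its $d\times d$ biadjacency matrix. The singular values of $A$ are the absolute values of exponential sums of polynomials of degree at most $h$. By Weil [15], such a sum is at most $(h-1)\sqrt b$ when the polynomial is nonconstant. Thus
$$\|A-(b/d)\mathbf 1\mathbf 1^T\|_{op}\le(h-1)\sqrt b.\tag{7}$$

Attach an independent centered variable $\xi_v$ to each vertex $v$.

- For a column, $\xi_v$ is uniform on $[-1,1]$. We write $\theta\in\mathbb R^d$ for the vector of column variables.
- For a row, $\xi_v=K$ with probability $1-\varepsilon/2$, and otherwise $\xi_v$ is uniform on $[K-4K/\varepsilon,K]$.

Attach an independent standard Gaussian $g_{aj}$ to each edge, and put
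$$w_{aj}=\beta\xi_a\xi_j+g_{aj}.$$
The matrices $w$ and $g$ are zero off the edges. Our data points $x_a\in\ell_p^d$ are the rows of $w$, with entries rounded to the nearest multiple of $1/d$. The only purpose of rounding is to make every function of $x$ a measurable function of $w$.

**Lemma 3.** *Outside an event of probability at most $e^{-cb}$, where $c>0$ does not depend on $b$, the data set $x$ is an $\varepsilon$-contamination of a $(\sigma,R)$-regular data set $y$ with*
$$\|\bar y-K\sqrt b\,\theta/d\|_p\le\sigma .$$

*Proof.* Let $\tilde g$ be $g$ plus the matrix of rounding errors. The error matrix has operator norm at most 1. Bandeira and van Handel [16, Theorem 3.1] show that a $d\times d$ matrix with $b$ independent standard Gaussian entries in each row and column, and zeros elsewhere, has expected norm at most $(2+o(1))\sqrt b$ when $\log d=o(b)$. By Gaussian concentration and Chernoff's bound, outside an event of the stated probability we have $\|\tilde g\|_{op}\le3\sqrt b$, and at most $\varepsilon d$ rows have $\xi_a\ne K$.

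Let $y$ consist of the rows of $\beta KA\operatorname{diag}(\theta)+\tilde g$. Then $x_a=y_a$ whenever $\xi_a=K$. Each $y_a$ has at most $b$ nonzero entries and Euclidean norm at most $4\sqrt b$, so $\|y_a\|_p\le R$.

Put $\mu=K\sqrt b\,\theta/d$. By (7), the matrix with rows $y_a-\mu$ has operator norm at most $K(h-1)+3\sqrt b\le4\sqrt b$. So for every $v\in\mathbb R^d$,
$$\frac1d\sum_a\langle y_a-\mu,v\rangle^2\le\frac{16b}d\|v\|_2^2\le\sigma^2\|v\|_q^2 .$$
This gives both the variance condition and $\|\bar y-\mu\|_p\le\sigma$. $\square$

The next lemma is the main step. It rewrites the correlation of an arbitrary function of the data with $\theta_i$ as a sum of small contributions from all the rows. Sums over self-avoiding walks are a familiar way to build estimators in planted models; see Hopkins and Steurer [17]. Here we use them to constrain all estimators at once.

**Lemma 4.** *There are random variables $V_{ai}$, indexed by rows $a$ and columns $i$, with the following properties.*

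*(i) $V_{ai}$ changes sign when row $a$ of $g$ is negated and $\xi$ is kept fixed.*

*(ii) $(\mathbb E|V_{ai}|^h)^{1/h}\lesssim b^{1/5}d^{-1/2}$.*

*(iii) For every measurable function $u$ of $w$ with $|u|\le1$,*
$$\Big|\mathbb E[u\,\theta_i]-\sum_a\mathbb E[u\,V_{ai}]\Big|\lesssim b^{-3/10}.$$

*Proof.* Each $\xi_v$ has a bounded Stein kernel $\tau_v$, meaning that
$$\mathbb E[\xi_vG(\xi_v)]=\mathbb E[\tau_v(\xi_v)G'(\xi_v)]$$
for all smooth $G$. Indeed, the left side equals $\int G'(t)\,\mathbb E[\xi_v1_{\xi_v>t}]\,dt$. So we may take $\tau_v(t)=(1-t^2)/2$ for a column and $\tau_v(t)=8K\varepsilon^{-2}\,\mathbb E[\xi_v1_{\xi_v>t}]$ for a row. The latter vanishes at the atom $t=K$.

We abbreviate $\tau_v(\xi_v)$ to $\tau_v$. All $|\xi_v|$ and $\tau_v$ are at most $8K^2/\varepsilon^2$. Hence a product of at most $\ell+1$ of them is $O(b^{1/5})$.

Regard $(\xi,w)$ as the basic variables, so that $g_{vv'}=w_{vv'}-\beta\xi_v\xi_{v'}$. Let $\partial_v$ denote differentiation in $\xi_v$ with $w$ fixed. The density of $w$ given $\xi$ is proportional to $\exp(-\frac12\sum_eg_e^2)$, and its logarithmic derivative in $\xi_v$ is $\beta\sum_{v'\sim v}g_{vv'}\xi_{v'}$. Let $G$ be a polynomial in $g$ whose coefficients are bounded functions of the variables $\xi_{v'}$ with $v'\ne v$. Apply the Stein identity to $G$ times the density, multiply by $u(w)$, and integrate. This gives
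$$\mathbb E[u\,G\,\xi_v]=\mathbb E\Big[u\,\tau_v\Big(\partial_vG+\beta G\sum_{v'\sim v}g_{vv'}\xi_{v'}\Big)\Big].\tag{8}$$
Note that $u$ is never differentiated.

For a self-avoiding path $\gamma=(v_0,\dots,v_s)$ starting at $v_0=i$, with edges $e_1,\dots,e_s$, put
$$G_\gamma=\beta^s\,\tau_{v_0}\cdots\tau_{v_{s-1}}\,g_{e_1}\cdots g_{e_s}.$$
Let $S_s=\sum_\gamma G_\gamma\xi_{v_s}$, summed over all such paths of length $s$. In particular $S_0=\theta_i$.

For $s<\ell$, apply (8) to each term of $S_s$ with $v=v_s$. The neighbors $v'$ that are not on $\gamma$ produce exactly $S_{s+1}$. Thus
$$\mathbb E[uS_s]=\mathbb E[uS_{s+1}]+\mathbb E[uE_s],$$
where $E_0=0$ and, for $s\ge1$,
$$E_s=\beta^{s+1}\sum_\gamma\tau_{v_0}\cdots\tau_{v_s}\Big(\xi_{v_{s-1}}g_{e_1}\cdots g_{e_{s-1}}(g_{e_s}^2-1)+\sum_{\substack{t\le s-2\\ v_t\sim v_s}}\xi_{v_t}\,g_{e_1}\cdots g_{e_s}g_{v_sv_t}\Big).$$
The first term in the bracket combines $\partial_vG_\gamma$ with the neighbor $v'=v_{s-1}$.

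Given $\xi$, the variable $E_s$ is a sum of at most $sb^s$ Hermite monomials in $g$, with coefficients $O(\beta^{s+1}b^{1/5})$. A monomial determines the vertex set of its path, so it occurs $O(1)$ times. Distinct monomials are orthogonal, and each has second moment at most 2. Therefore
$$\mathbb EE_s^2\lesssim b^s\beta^{2s+2}b^{2/5}=b^{-3/5}.$$
Summing over $s$ gives $|\mathbb E[u\theta_i]-\mathbb E[uS_\ell]|\lesssim b^{-3/10}$.

Since $\ell$ is odd, the paths in $S_\ell$ end at rows. Let $V_{ai}$ be the part of $S_\ell$ coming from paths that end at $a$. This proves (iii). Each of these paths uses exactly one edge at $a$, which proves (i).

By (7), the number of these paths is at most
$$\big((AA^T)^hA\big)_{ai}\le b^\ell/d+\big((h-1)\sqrt b\big)^\ell\lesssim b^\ell/d .$$
Different paths have different edge sets, so $\mathbb E[V_{ai}^2\mid\xi]\lesssim b^{2/5}/d$. The $L_h$ norm of a Gaussian polynomial of degree $\ell$ is at most $(h-1)^{\ell/2}$ times its $L_2$ norm [18, Theorem 5.10]. Applying this given $\xi$ proves (ii). $\square$

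We can now prove the lower bound.

**Theorem 2.** *Fix $1\le p<2$, $0<\varepsilon<1/2$ and $h\ge2$. Let $b$ be a sufficiently large prime, and use the parameters (6). Suppose a center $M$ on $\ell_p^d$ has bias at most $K\sigma/100$. Then there are data sets $x,x'$, each an $\varepsilon$-contamination of a regular data set, that differ in one point and satisfy*
$$\|M(x)-M(x')\|_p\ge\frac{\sigma\sqrt d}{b^2N}.$$

*Proof.* Let $\Delta$ be the supremum of the left side over all such pairs. For the random data above, let $U$ be the vector $dM(x)/(K\sqrt b)$ with each coordinate truncated to $[-1,1]$. On the event of Lemma 3,
$$\|U-\theta\|_1\le d^{1/q}\,\frac d{K\sqrt b}\Big(\frac K{100}+1\Big)\sigma\le\frac d{10}.$$
Since $\mathbb E\|\theta\|_2^2=d/3$, we get $\mathbb E\langle U,\theta\rangle\ge d/5$. Write $V_a=(V_{ai})_i$. Lemma 4(iii), applied to each coordinate of $U$, gives
$$\sum_a\mathbb E\langle U,V_a\rangle\ge d/6.\tag{9}$$

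Let $U^a$ be the value of $U$ after row $a$ of $g$ is negated. This operation preserves the law of $(\xi,g)$ and changes only the data point $x_a$. By Lemma 4(i),
$$\mathbb E\langle U,V_a\rangle=\tfrac12\,\mathbb E\langle U-U^a,V_a\rangle .$$
Outside an event of probability $2e^{-cb}$ both data sets are covered by Lemma 3, and then $\|U-U^a\|_p\le d\Delta/(K\sqrt b)$. The exceptional event contributes $o(1)$, by Cauchy–Schwarz and Lemma 4(ii). Since $d^{1/h}=b$, Lemma 4(ii) also gives
$$\mathbb E\|V_a\|_q\le d^{1/q}\Big(\sum_i\mathbb E|V_{ai}|^h\Big)^{1/h}\lesssim b^{6/5}d^{1/q-1/2}.$$
Putting these estimates into (9) and using Hölder's inequality, we find
$$1\lesssim\frac{d\Delta}{K\sqrt b}\,b^{6/5}d^{1/q-1/2}.$$
Hence $\Delta\gtrsim b^{-6/5}\sigma/\sqrt d$. For large $b$ this is strictly larger than $\sigma\sqrt d/(b^2N)$. $\square$

When $h$ is large, the powers of $b$ here are small powers of $d$. So a single point moves the center by roughly $\sigma\sqrt d/N$, and for $p>1$ the dimension $d$ is roughly $D^q$. This matches Theorem 1.

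## 4. Banach Spaces

To transfer Theorem 2 to another space we need a copy of $\ell_p^d$ together with a projection onto it. Theorem 2 allows the bias to grow like a small power of $d$, so the following is enough. It is a variant of a result of Maurey and Pisier [12, 13], and we prove it in the Appendix.

**Lemma 5.** *Suppose $1<p=p(B)<2$. There are linear maps $J:\ell_p^d\to B$ and $Q:B\to\ell_p^d$ such that $QJ$ is the identity and $\|J\|\|Q\|=d^{o(1)}$ as $d\to\infty$.*

Fix $0<\varepsilon\le1/100$ and $C\ge C_0$. Let $\Lambda_B(D)$ be the infimum of all $L$ such that, for every $N$, there is an $L$-stable center on $B^N$ with bias at most $C\sigma\sqrt\varepsilon$. By scaling, it depends on $R$ and $\sigma$ only through $D=R/\sigma$.

**Theorem 3.** *Let $B$ be a Banach space with $p=p(B)>1$, for example any uniformly convex space. For fixed $0<\varepsilon\le1/100$ and $C\ge C_0$,*
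$$\lim_{D\to\infty}\frac{\log\Lambda_B(D)}{\log D}=\frac q2-1=\frac{2-p}{2(p-1)}.$$

*Proof.* The space has every type between 1 and $p$ that is smaller than $p$. Applying Theorem 1 with these types shows that the upper limit is at most $q/2-1$.

For the lower bound, first compare the constant data sets at $Re$ and $-Re$, where $e$ is a unit vector. This gives $\Lambda_B(D)\ge2-2C/D$, which settles the case $p=2$.

Now let $p<2$ and fix $h$. The ratio $R/\sigma$ in (6) is $b^\lambda$, where $\lambda=h/q+1/p-1/2$. Given a large $D$, let $b$ be the largest prime with $b^\lambda\le D$. By Bertrand's postulate, $D\le(2b)^\lambda$. Take $d,\sigma,K$ from (6) and $J,Q$ from Lemma 5, normalized so that $\|J\|=1$.

Suppose $M$ is an $L$-stable center on $B^d$ with bias at most $C\sigma\sqrt\varepsilon$, for spread $\sigma$ and radius $D\sigma$. The map $J$ sends the regular data of Section 3 to $(\sigma,D\sigma)$-regular data. So
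$$x\mapsto QM(Jx_1,\dots,Jx_d)$$
is a center on $\ell_p^d$ with bias at most $C\|Q\|\sigma$. This is at most $K\sigma/100$ for large $b$. Altering one point moves this center by at most $\|Q\|LD\sigma/d$. Theorem 2 therefore gives
$$L\ge\frac{\sqrt d}{\|Q\|\,b^2D}\ge\frac{b^{h/2-3}}D .$$
The lower limit is thus at least $(h/2-3)/\lambda-1$, which tends to $q/2-1$ as $h\to\infty$. $\square$

The proof gives the same lower bound even if $C$ is allowed to grow like $D^{o(1)}$. For the classical spaces we obtain the following.

**Corollary 3.1.** *Let $B$ be $\ell_p$, $L_p[0,1]$ or the Schatten class $S_p$, and fix $\varepsilon$ and $C$ as above.*

*(i) If $2\le p<\infty$, then $\Lambda_B(D)=O(\log D)$.*

*(ii) If $1<p<2$, then $\Lambda_B(D)=D^{\frac{2-p}{2(p-1)}+o(1)}$.*

*(iii) If $p=1$, then $\Lambda_B(D)$ eventually exceeds every fixed power of $D$.*

*Proof.* For $1<p<\infty$ these spaces have type $\min(p,2)$ and no larger type; see [19] for $S_p$. So (i) follows from Theorem 1 and (ii) from Theorem 3. For $p=1$, each space contains $\ell_1^d$ isometrically with a projection of norm one. The proof of Theorem 3 then applies with $\lambda=1/2$, and shows that the lower limit is at least $h-7$ for every $h$. $\square$

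We see that uniform convexity does not decide whether a stable center with dimension-free bias exists. The space $\ell_{3/2}$ has a modulus of convexity of the same order as Hilbert space, and it loses $D^{1/2+o(1)}$. The space $\ell_{100}$ is much less convex and loses at most a logarithm.

We do not know whether the logarithm can be removed in every space of type 2. Spaces with $p(B)=1$ also remain to be classified. They cannot all behave like $\ell_1$, since in $\ell_\infty$ one can apply a one-dimensional center to each coordinate.

## 5. Applications to PCA

Given centered data $X_1,\dots,X_N\in\mathbb R^n$, PCA uses the eigenvectors of
$$\Sigma_N=\frac1N\sum_{i=1}^NX_iX_i^T .$$
The proposal of [1], also studied by Cardot and Godichon-Baggioni [20], is to replace this average by a geometric median. Eigenvectors are controlled by the operator norm, which is not uniformly convex. Its type 2 constant is small, however, and that is all Theorem 1 needs.

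**Theorem 4.** *Let $D=R/\sigma\ge2$, $0<\varepsilon\le1/100$ and $r=512D^2\log(2n)$. There is a symmetric matrix valued statistic $\hat\Sigma$ of $N$ points in $\mathbb R^n$ with the following properties, where $C_1$ is an absolute constant.*

*(i) For every data set, arbitrarily altering $k$ points changes $\hat\Sigma$ in operator norm by at most*
$$C_1\sqrt{\log(2n)}\,(\log r)\,\frac{Rk}N .$$

*(ii) Let $X_1,\dots,X_N$ be independent copies of $X$, where $\|X\|_2^2\le R$ and $\operatorname{Var}(\langle X,v\rangle^2)\le\sigma^2$ for all unit vectors $v$. Suppose $N\ge2r\log r$. Then with probability at least $1-N^{-2}$, on every $\varepsilon$-contamination of the sample,*
$$\|\hat\Sigma-\Sigma_N\|_{op}\le C_1\sigma\sqrt\varepsilon,$$
*where $\Sigma_N$ is computed from the uncontaminated sample.*

*Proof.* Let $B$ be the space of symmetric $n\times n$ matrices with the operator norm. The matrix Khintchine inequality [21] states that
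$$\mathbb E\Big\|\sum\pm A_i\Big\|\le\sqrt{2\log(2n)}\,\Big\|\sum A_i^2\Big\|^{1/2}.$$
So $B$ has type 2 with constant $\sqrt{2\log(2n)}$. Let $\hat\Sigma$ be the center of Theorem 1, for spread $262\sigma$ and radius $R$, applied to the outer products of the data points. If $R<524\sigma$, we instead take the mean after replacing matrices of norm above $R$ by 0; its bias is at most $2\varepsilon R\lesssim\sigma\sqrt\varepsilon$. In both cases (i) follows.

The dual ball of $B$ is the convex hull of the matrices $\pm vv^T$ with $\|v\|_2=1$. Hence $\varphi(XX^T)$ has variance at most $\sigma^2$ for every $\varphi$. Apply Lemma 1 with $m=N$ and $Y=(XX^T-\mathbb EXX^T)/R$. Using (1) for $S$ and for the whole sample, we get with the stated probability
$$\Big\|\sum_{i\in S}(X_iX_i^T-\Sigma_N)\Big\|\le262\,\sigma\sqrt{N|S|}\qquad\text{for all }S.$$
This implies (5) with $262\sigma$ in place of $\sigma$, and (ii) follows from Theorem 1. $\square$

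Suppose, for example, that $X$ has covariance $\Sigma$ and $\mathbb E\langle X,v\rangle^4\le\kappa^2(\mathbb E\langle X,v\rangle^2)^2$ for all $v$. We may then take $\sigma=\kappa\|\Sigma\|_{op}$. The bias in (ii) is $O(\kappa\|\Sigma\|_{op}\sqrt\varepsilon)$ in every dimension, although $R\ge\operatorname{tr}\Sigma$.

Suppose also that the top two eigenvalues of $\Sigma_N$ differ by $\delta\ge4C_1\sigma\sqrt\varepsilon$. By the Davis–Kahan theorem [22], the sine of the angle between two leading eigenvectors is at most twice the norm of the perturbation divided by the gap. So the first principal component of $\hat\Sigma$ is within an angle $O(\sigma\sqrt\varepsilon/\delta)$ of the uncontaminated one. Since $\hat\Sigma$ has a gap of at least $\delta/2$, altering $k$ further points turns this component by $O(Rk/(\delta N))$ times the logarithmic factors in (i).

## 6. Appendix

Here we prove Lemma 5. We use two published results.

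- If $p(B)>1$ and $1<s\le2$, then $B$ has type $s$ exactly when $B^*$ has cotype $s/(s-1)$ (Pisier [13]).
- If $q$ is the infimum of the cotypes of an infinite dimensional space, then that space contains a 2-isomorphic copy of $\ell_q^n$ for every $n$ (Maurey and Pisier [12]).

The Ramsey argument below is due to Brunel and Sucheston [14].

*Proof of Lemma 5.* Since $p<2$, the space is infinite dimensional. By the two results, for every $n$ there are $f_1,\dots,f_n\in B^*$ with
$$\|c\|_q\le\Big\|\sum_ic_if_i\Big\|\le2\|c\|_q .$$
By duality, the map $y\mapsto(f_i(y))_i$ from $B$ to $\ell_p^n$ has norm at most 2, and there are $y_1,\dots,y_n\in B$ with $\|y_j\|\le2$ and $f_i(y_j)=\delta_{ij}$.

Color each tuple $i_1<\dots<i_{2d}$ by the list of integer parts of the numbers
$$\Big\|\sum_{j=1}^dc_j(y_{i_{2j}}-y_{i_{2j-1}})\Big\|,\qquad c\in\{-1,0,1\}^d .$$
The number of colors is bounded in terms of $d$ alone. So for large $n$, Ramsey's theorem gives $d(4d+1)$ indices on which the coloring is constant. Split them into $d$ consecutive blocks of length $4d+1$. For $1\le t\le4d$, let $z_j^t$ be the $(t+1)$st vector of block $j$ minus the $t$th, and put $z_j=z_j^1$.

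Define $Je_j=z_j$. Let the $j$th coordinate of $Q$ be the functional belonging to the second index of block $j$. Then $QJ$ is the identity and $\|Q\|\le2$. It remains to bound $\|J\|$.

Take $c\in\{-1,0,1\}^d$ and $S\subset\{1,\dots,d\}$. In $\sum c_jz_j$, replace $z_j$ by $z_j^t$ for every $j\notin S$. This changes the norm by at most 1. The average of $z_j^t$ over $t$ telescopes and has norm at most $1/d$. Averaging over $t$ therefore gives
$$\Big\|\sum_{j\in S}c_jz_j\Big\|\le\Big\|\sum_{j=1}^dc_jz_j\Big\|+2 .$$

Now let $c$ and $c'$ be two choices of signs on a nonempty set $S$. Split $S$ according to where they agree, and apply the last inequality to $c'$ on each part. We get
$$\Big\|\sum_Sc_jz_j\Big\|\le2\Big\|\sum_Sc_j'z_j\Big\|+4 .$$
Fix $1<s<p$. Averaging over $c'$ and using type $s$ gives $\|\sum_Sc_jz_j\|\le C_s|S|^{1/s}$, where $C_s$ depends only on $B$ and $s$.

Finally let $\|c\|_p\le1$. Decomposing $c$ into level sets,
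$$\|Jc\|\le C_s\int_0^1\#\{j:|c_j|>t\}^{1/s}\,dt\le C_s\int_0^1\min(d,t^{-p})^{1/s}\,dt\le C_s'\,d^{1/s-1/p}.$$
Since $s$ can be taken arbitrarily close to $p$, the lemma follows. $\square$
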